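\documentclass{article}
\usepackage{natbib,fullpage,amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{Exa}{Example}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ps}{\theta_{PS}}
\newcommand{\tmu}{\tilde{\mu}}

\title{State Dependent Performative Prediction without Mixing Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns stochastic gradient descent for performative prediction when the samples come from a Markov chain controlled by the deployed model. Li and Wai proved that the mean squared distance to the performative stable solution is ${\cal O}(1/k)$, provided that the Poisson equation of the chain has a bounded, Lipschitz solution. We prove a finite-time bound under strictly weaker conditions. It constrains the total influence of a single deployment on future gradients and allows the agents to forget arbitrarily slowly. Three consequences are drawn. First, for agents with summable influence and shocks, we give a necessary and sufficient condition for the ${\cal O}(1/k)$ rate: the partial sums of the Poisson series, at the stable solution and the initial state only, must be ${\cal O}(\sqrt{k})$. Second, in strategic classification with adapted best responses, neither the step size nor the fluctuation term depends on the agents' response time. Third, we show that the summability of the influence cannot be relaxed in the bound.
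\end{abstract}

\section{Introduction}
A deployed model often changes the data on which it is later trained. In performative prediction \citep{perdomo}, a model $\theta\in\RR^d$ induces a distribution $\pi_\theta$, and retraining with a loss $\ell$ seeks a \emph{performative stable} solution,
\begin{equation}\label{eq:ps}
\ps=\mathop{\rm arg\,min}_{\theta\in\RR^d}~\EE_{z\sim\pi_{\ps}}[\ell(\theta;z)].
\end{equation}
When each sample is drawn afresh from the distribution induced by the current model, stochastic gradient descent approaches $\ps$ at the mean squared rate ${\cal O}(1/k)$ \citep{mendler,dx}.

Agents, however, take time to react. \citet{liwai} modeled them by a controlled Markov chain (MC) and showed that the resulting stochastic approximation (SA) algorithm keeps the ${\cal O}(1/k)$ rate. Their theorem needs a bounded solution of the Poisson equation, so the bias caused by the agents' initial state must have bounded partial sums. This excludes a population whose response times have infinite mean. When all agents have response time $\tau$, the theorem in general needs steps of order at most $1/\tau$, and its constant grows at least linearly in $\tau$.

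We ask two questions: \emph{how much must the agents forget for the ${\cal O}(1/k)$ rate to hold? must the learner be slower than the agents?} Our answers rest on the \emph{influence} $a_j$, which bounds the effect of one deployment on the expected gradient $j$ rounds later. In the population model of \S\ref{sec:example}, a bounded Poisson solution in general requires $\sum_j ja_j<\infty$, whereas we use only $\sum_j a_j$. The contributions are as follows.
\begin{itemize}[leftmargin=6mm]
\item We prove a finite-time $L^p$ bound (Theorem~\ref{th:main}) whose hypotheses are strictly weaker than those of \citet[Theorem 1]{liwai}. It needs neither an exact Poisson solution nor a mixing rate. It allows steps up to $1/(2L)$, where $L$ is the smoothness constant of the loss.
\item For agents with summable influence and shocks, we characterize exactly when the algorithm attains the rate ${\cal O}(1/k)$, and likewise each slower polynomial rate (Theorem~\ref{th:iff}). If the initial bias decays as $k^{-s}$, the threshold is $s=1/2$, while a bounded Poisson solution needs $s>1$.
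\item For adapted best responses, ${\cal O}((1/\delta+\tau)\log(1/\delta))$ rounds give mean squared error $\delta$ (Corollary~\ref{cor:br}). The earlier bound needs order $\tau/\delta$ rounds.
\item For every non-summable influence sequence decreasing to zero, we construct agents for which the error stays of order one at all constant step sizes (Proposition~\ref{prop:sharp}).
\end{itemize}
The model is described in \S\ref{sec:model} and the results are stated in \S\ref{sec:result}. The main proof is outlined in \S\ref{sec:pf}, and \S\ref{sec:sharp} examines sharpness on two instances. The appendices complete all proofs.

\paragraph{Related Works}
The Poisson equation is the standard tool for SA with controlled MCs; see \citet{bmp,karimi,lauand}, and \citet{hadavi} for higher moments at constant step size. Recently, \citet{paul} studied mirror descent in this setting. \citet{llz} obtained mean squared and time-uniform bounds for projected SA with geometrically ergodic controlled chains on unbounded spaces. We know of no earlier ${\cal O}(1/k)$ bound for controlled chains whose Poisson series diverges.

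In stateful performative prediction, \citet{brown} assume contractive dynamics of the distribution. \citet{ray} hold each decision for an epoch while the distribution settles geometrically, and \citet{he} use contraction together with a separation of time scales. The last two works optimize the performative risk. \citet{farina} allow arbitrary dependence on the history and obtain stability of the deployed sequence as a whole, which differs from convergence of the last iterate.

Step sizes independent of the mixing time were obtained by \citet{even} for uncontrolled chains, using the samplewise contraction that we also use. Stability without time scale separation appears in deterministic feedback optimization \citep{bianchi}. Our proof borrows several further ideas: comparison with the problem frozen at $\ps$ \citep{dx}, replacement of kernels one at a time (as in \citealp{llz}), the martingale projections of \citet{hannan}, perturbed iterates \citep{mania,stich}, and a comparison argument for delay inequalities in the style of \citet{halanay}.

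\paragraph{Notations}
For a Markov kernel $P$ and a probability measure $\pi$ on a measurable space ${\sf Z}$, write $Pf(z)=\int f(z')P(z,{\rm d}z')$ and $\pi f=\int f\,{\rm d}\pi$. The norm $\|\cdot\|$ is Euclidean and $\|X\|_p=(\EE\|X\|^p)^{1/p}$, where $p\in[2,\infty)$. All maps are jointly measurable.

\section{Performative Prediction with Long Memory}\label{sec:model}
The agents are described by Markov kernels $P_\theta$ on ${\sf Z}$ with invariant laws $\pi_\theta$. The state may have coordinates on which the loss does not depend, so it can record any part of the past. We assume that a solution $\ps$ of \eqref{eq:ps} exists. The algorithm is that of \citet{liwai}.
\begin{center}
\fbox{\begin{minipage}{.85\linewidth}
\textbf{Algorithm 1: State-dependent SA.} Fix $\theta_0\in\RR^d$ and $z_0\in{\sf Z}$. For $k=1,2,\ldots$,
\begin{equation}\label{eq:sa}
z_k\sim P_{\theta_{k-1}}(z_{k-1},\cdot),\qquad \theta_k=\theta_{k-1}-\gamma_k\nabla\ell(\theta_{k-1};z_k).
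\end{equation}
\end{minipage}}
\end{center}
Let ${\cal F}_k$ be generated by all random draws in the first $k$ rounds. We abbreviate
\[
x_k=\theta_k-\ps,\quad g_\theta=\nabla\ell(\theta;\cdot),\quad g=g_{\ps},\quad P=P_{\ps},\quad h(\theta)=\pi_\theta g_\theta,\quad \sigma=\sup_{z}\|g(z)\|\in[0,\infty].
\]
Thus $h(\ps)=0$.

We recall the result to be improved. \citet{liwai} take $\ell(\cdot;z)$ to be $\mu$-strongly convex and $L$-smooth. Their noise and Wasserstein sensitivity assumptions imply
\begin{equation}\label{eq:sens}
\sigma<\infty,\qquad \|h(\theta)-\pi_{\ps}g_\theta\|\le L\epsilon\|\theta-\ps\|,\qquad \tmu:=\mu-L\epsilon>0.
\end{equation}
They also use functions $u_\theta$ such that, uniformly in $z$,
\begin{equation}\label{eq:poisson}
g_\theta-h(\theta)=u_\theta-P_\theta u_\theta,\quad \|u_\theta\|\le\widehat L(1+\|\theta-\ps\|),\quad \|P_\theta u_\theta-P_{\theta'}u_{\theta'}\|\le K\|\theta-\theta'\|.
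\end{equation}
Their steps are non-increasing, satisfy $\gamma_{k-1}/\gamma_k\le1+\tmu\gamma_k/4$, and lie below a threshold that is at most $\min\{\tmu/(2L^2),1/(6\widehat L)\}$. Their conclusion is
\begin{equation}\label{eq:old}
\textstyle\EE\|x_k\|^2\le\prod_{i=1}^k(1-\tmu\gamma_i/2)\,\|x_0\|^2+\mathbb{C}\gamma_k,
\end{equation}
with an explicit constant $\mathbb{C}\ge4\widehat L$.

\subsection{Example of a Controlled Markov Chain with Long Memory}\label{sec:example}
The following model extends the adapted best responses of \citet{liwai} to agents of different speeds.

\begin{Exa}[Strategic Classification with Heterogeneous Response Times]\label{ex:br}
There are countably many classes $l$, with weights $\lambda_l$ summing to one. Class $l$ has $m_l$ agents, and agent $i$ holds a datum $y_i$ in a compact Euclidean set ${\sf Y}$. In each round, a uniformly random subset of $q_lm_l\ge1$ agents of each class revises its data by $y_i\leftarrow\Psi_i(y_i,\theta)\in{\sf Y}$. For $i$ in class $l$ and some $\alpha_l\in(0,1]$,
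\begin{equation}\label{eq:response}
\|\Psi_i(y,\theta)-\Psi_i(y',\theta')\|\le(1-\alpha_l)\|y-y'\|+\alpha_l\epsilon\|\theta-\theta'\|,\qquad \|\Psi_i(y,\theta)-y\|\le\alpha_lD.
\end{equation}
Here $D\ge{\rm diam}({\sf Y})$, and the second bound is needed only on the ball $\Theta$ in \eqref{eq:ball} below. A projected gradient ascent step on a smooth, strongly concave utility has this form. The learner then picks class $l$ with probability $\lambda_l$ and observes the datum of a uniform agent in it. The state $z$ consists of all the data and the observed datum.

Suppose that $\nabla\ell$ is $L$-Lipschitz in the datum and that $L\epsilon<\mu$. Under a fixed $\theta$, agent $i$ converges to the fixed point $y_i(\theta)$ of $\Psi_i(\cdot,\theta)$, which is $\epsilon$-Lipschitz in $\theta$. Hence $\ps$ exists and is unique \citep{perdomo}. We call $\tau_l=1/(q_l\alpha_l)$ the \emph{response time} of class $l$. No condition is placed on the distribution of the $\tau_l$. \hfill$\square$
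\end{Exa}

\section{Main Results}\label{sec:result}
We keep the usual condition on the loss.
\begin{assumption}\label{ass:loss}
For every $z$, the function $\ell(\cdot;z)$ is $\mu$-strongly convex and has an $L$-Lipschitz gradient.
\end{assumption}
For $x\in\RR^d$ and $\eta\ge0$, let ${\cal S}_\eta(x)$ be the closed ball with center $\frac{L+\mu}{2}x$ and radius $(\frac{L-\mu}{2}+\eta)\|x\|$. The gradient of $\ell(\cdot;z)-\frac{L+\mu}{4}\|\cdot\|^2$ is $\frac{L-\mu}{2}$-Lipschitz, so
\begin{equation}\label{eq:sector}
g_\theta(z)-g(z)\in{\cal S}_0(\theta-\ps).
\end{equation}
For $\gamma_k\le1/L$, this gives $\|x_k\|\le(1-\mu\gamma_k)\|x_{k-1}\|+\gamma_k\sigma$. All iterates therefore lie in
\begin{equation}\label{eq:ball}
\Theta=\{\theta\in\RR^d:\|\theta-\ps\|\le R\},\qquad R=\max\{\|x_0\|,\sigma/\mu\}\in[0,\infty].
\end{equation}

Next, we let the Poisson equation be solved only in part, leaving an unsolved term $\varphi$.
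\begin{assumption}\label{ass:split}
There are functions $\varphi,u_\theta:{\sf Z}\to\RR^d$ and constants $\eta,U,K\ge0$ such that, for all $\theta,\theta'\in\Theta$ and at every $z\in{\sf Z}$,
\[
G_\theta:=g_\theta-\varphi-(u_\theta-P_\theta u_\theta)\in{\cal S}_\eta(\theta-\ps),\qquad \|u_\theta\|\le U,\qquad \|P_\theta u_\theta-P_{\theta'}u_{\theta'}\|\le K\|\theta-\theta'\|.
\]
If $\sigma=\infty$, we require $U=K=0$ and read $KR$ as $0$.
\end{assumption}
By \eqref{eq:sector}, this assumption always holds with $\varphi=g$, $u_\theta=0$ and $\eta=0$. Condition \eqref{eq:poisson} is the opposite extreme, $\varphi=0$. The actual restriction is the following one on $\varphi$.

\begin{assumption}\label{ass:memory}
For all $j\ge0$, $\theta\in\Theta$ and $z\in{\sf Z}$, the function $\varphi_j=P^j\varphi$ is $P_\theta(z,\cdot)$-integrable and
\begin{equation}\label{eq:ab}
\|P_\theta\varphi_j(z)-P\varphi_j(z)\|\le a_j\|\theta-\ps\|,\qquad
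\int\|\varphi_j(z')-P_\theta\varphi_j(z)\|^pP_\theta(z,{\rm d}z')\le b_j^p,
\end{equation}
where $a_j,b_j\ge0$, $A:=\sum_ja_j<\mu-\eta$ and $\sum_jb_j^2<\infty$.
\end{assumption}
Suppose that $\theta$ is deployed once and $\ps$ afterwards. The \emph{influence} $a_j$ bounds the effect of that deployment $j$ rounds later. The \emph{shock} $b_j$ bounds the effect of the randomness in that round. Neither prescribes a rate at which the chain forgets its initial state.

Fix $0<\nu\le\mu-\eta-A$. We consider step sizes with
\begin{equation}\label{eq:step}
0<\gamma_{k+1}\le\gamma_k\le\frac1{2L},\qquad \frac1{\gamma_{k+1}}-\frac1{\gamma_k}\le\frac\nu4 .
\end{equation}
The initial state enters through $(\beta_k)_{k\ge1}$, which may be either of the two sequences
\begin{equation}\label{eq:beta}
\beta_k=\|\varphi_k(z_0)\|\qquad\text{or}\qquad \beta_k=L\gamma_k\max_{n\le k}\Big\|\sum_{t=1}^n\varphi_t(z_0)\Big\|.
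\end{equation}
Put $n_k=\nu/(L^2\gamma_k)$, $B_k=\sum_{j\le n_k}b_j$, $T_k=(\sum_{j>n_k/2}b_j^2)^{1/2}$, and
\begin{equation}\label{eq:F}
F_k=(B_k+2U)\sqrt{\frac{p\gamma_k}{\nu}}+\frac{\sqrt p\,T_k+\beta_k+L(U+2KR)\gamma_k}{\nu}.
\end{equation}
Finally, call a nonnegative sequence $(\psi_k)_{k\ge0}$ an \emph{envelope} if, for all $k\ge1$,
\begin{equation}\label{eq:env}
\psi_k\ge\Big(1-\frac{\nu\gamma_k}{3}\Big)\psi_{k-1},\qquad \sum_{j=0}^ka_j\psi_{k-j}\le\Big(A+\frac\nu4\Big)\psi_k .
\end{equation}

\begin{center}
\fbox{\begin{minipage}{.97\linewidth}
\begin{Theorem}\label{th:main}
Let Assumptions~\ref{ass:loss}--\ref{ass:memory} and \eqref{eq:step} hold. Every envelope with $\psi_0\ge\|x_0\|$ and $\psi_{k-1}\ge F_k$ for all $k\ge1$ satisfies
\begin{equation}\label{eq:main}
\|\theta_k-\ps\|_p\le10\,\psi_k,\qquad k\ge0.
\end{equation}
If $(a_j)$ is non-increasing, there is $k_0$, depending only on $(a_j)$, $\nu$ and $\gamma_1$, such that for all $k\ge1$,
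\begin{equation}\label{eq:explicit}
\|\theta_k-\ps\|_p^2\le100\,\sup_{i\ge1}\Big(\min\Big\{1,\frac ik\Big\}F_i^2\Big)+\frac{100\,k_0}{k}\Big(\|x_0\|^2+\sup_{i\ge1}F_i^2\Big).
\end{equation}
\end{Theorem}
\end{minipage}}
\end{center}
Thus the error follows $F_k$, as long as $F_k$ decays no faster than the learner contracts and the influence fades. By \eqref{eq:explicit}, decay at the rate $k^{-1/2}$ is slow enough for every non-increasing summable influence. The quantity $F_k$ depends on $(a_j)$ only through $\nu$, so the time over which the influence is spread does not enter it.

\paragraph{On Agents with a Poisson Solution}
The case $\varphi=0$ covers the setting of \citet{liwai}.
\begin{Corollary}\label{cor:lw}
Let Assumption~\ref{ass:loss}, \eqref{eq:sens} and \eqref{eq:poisson} hold, and let \eqref{eq:step} hold with $\nu=\tmu$. With $U=\widehat L(1+R)$, for all $p\ge2$ and $k\ge1$,
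\[
\|\theta_k-\ps\|_p\le10\prod_{i=1}^k\Big(1-\frac{\tmu\gamma_i}3\Big)\|x_0\|+20U\sqrt{\frac{p\gamma_k}{\tmu}}+\frac{10L(U+2KR)}{\tmu}\gamma_k .
\]
\end{Corollary}
Every step size sequence allowed in \eqref{eq:old} satisfies \eqref{eq:step}. For $p=2$ we recover \eqref{eq:old} with different constants, and with no step size restriction involving $\widehat L$ or $K$. The growth in $\sqrt p$ also gives sub-Gaussian tails.

\paragraph{On Agents without a Mixing Rate}
We next impose \eqref{eq:ab} on the gradient $g$ itself. Stability is ensured by either of two conditions.
\begin{enumerate}[label=(\Roman*),leftmargin=9mm]
\item The total influence satisfies $\sum_ja_j<\mu$. In this case set $\nu=\mu-\sum_ja_j$.
\item Condition \eqref{eq:sens} holds, each map $\theta\mapsto P_\theta^ng_\theta(z)$ is Lipschitz on $\Theta$ uniformly in $z$, and for some $\eta_n\to0$,
\begin{equation}\label{eq:settle}
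\|P_\theta^ng_\theta(z)-P^ng(z)-h(\theta)\|\le\eta_n\|\theta-\ps\|,\qquad\theta\in\Theta,\ z\in{\sf Z}.
\end{equation}
In this case set $\nu=\tmu/2$.
\end{enumerate}
Condition (I) allows unbounded noise and needs no continuity of the kernel away from $\ps$. Condition (II) allows any finite total influence and keeps the usual threshold $\epsilon<\mu/L$. It asks that the response to a permanent change of model settles, at no particular speed.

\begin{center}
\fbox{\begin{minipage}{.97\linewidth}
\begin{Theorem}\label{th:iff}
Let Assumption~\ref{ass:loss} hold, and let \eqref{eq:ab} hold for $\varphi=g$ with non-increasing summable sequences $(a_j)$ and $(b_j)$. Assume {\rm(I)} or {\rm(II)}.

{\sf (a)} If \eqref{eq:step} holds and $k\gamma_k$ is non-decreasing, then
\[
\|\theta_k-\ps\|_p^2\le C\gamma_k+C\sup_{i\ge1}\Big(\min\Big\{1,\frac ik\Big\}\|P^ig(z_0)\|^2\Big)+\frac{C'}k,
\]
where $C,C'$ do not depend on $k$, and $C$ does not depend on the step sizes.

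{\sf (b)} Let $\gamma_k=c_0/(c_1+k)$ with $c_0\ge4/\nu$ and $c_1\ge2Lc_0$. For every $\kappa\in(0,1/2]$,
\[
\|\theta_k-\ps\|_p={\cal O}(k^{-\kappa})\quad\Longleftrightarrow\quad\Big\|\sum_{t=1}^kP^tg(z_0)\Big\|={\cal O}(k^{1-\kappa}).
\]
\end{Theorem}
\end{minipage}}
\end{center}
Condition \eqref{eq:poisson} forces the partial sums of the Poisson series to be bounded for all $\theta$ and $z$. Part {\sf (b)} with $\kappa=1/2$ shows that the ${\cal O}(1/k)$ rate holds exactly when they are ${\cal O}(\sqrt k)$ at the single pair $(\ps,z_0)$. Example~\ref{ex:br} satisfies the hypotheses of Theorem~\ref{th:iff} for every distribution of response times; see Appendix~\ref{app:br}.

\paragraph{On Adapted Best Responses}
With a single class of agents, the proof of Theorem~\ref{th:main} gives the fluctuation term known for independent samples \citep{mendler}, up to an absolute constant.
\begin{Corollary}\label{cor:br}
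Under Assumption~\ref{ass:loss}, consider Example~\ref{ex:br} with one class, of response time $\tau$. Let $\sigma_*^2=\pi_{\ps}\|g\|^2$ and $\gamma_k\equiv\gamma\le1/(2L)$. Then
\[
\EE\|\theta_k-\ps\|^2\le200\Big(\|x_0\|+\frac{LD}{\tmu}\Big)^2e^{-2\chi k}+\frac{400\,\sigma_*^2\gamma}{\tmu},\qquad \chi=\min\Big\{\frac{\tmu\gamma}3,\frac{\tmu}{10\mu\tau}\Big\}.
\]
\end{Corollary}
The choice $\gamma=\min\{1/(2L),\tmu\delta/(800\sigma_*^2)\}$ requires no knowledge of $\tau$. Up to a logarithmic factor, it reaches error $\delta$ in ${\cal O}(\sigma_*^2/(\tmu^2\delta)+(L+\mu\tau)/\tmu)$ rounds. The two corollaries and Theorem~\ref{th:iff} are proved in Appendix~\ref{app:cons}.

\section{Proof Outline of Theorem~\ref{th:main}}\label{sec:pf}
Put $\mu_0=\mu-\eta$. We track a perturbed error $\tilde x_k=x_k-W_k$, where $W_k$ accounts for noise that has already entered the agents' state but has not yet reached the learner. The recursion will take the form
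\begin{equation}\label{eq:form}
\tilde x_k=\tilde x_{k-1}-M_k-\gamma_k(G_k+r_k),\qquad G_k\in{\cal S}_\eta(x_{k-1}),\qquad\EE[M_k\,|\,{\cal F}_{k-1}]=0,
\end{equation}
with all processes adapted. The first lemma bounds one step of any such recursion.

\begin{Lemma}\label{lem:step}
Let \eqref{eq:form} hold with $\eta<\mu$ and $\gamma_k\le1/(2L)$. Then
\begin{align*}
\|\tilde x_k\|_p\le{}&\Big((1-\mu_0\gamma_k)^2\|\tilde x_{k-1}\|_p^2+(p+1)\|M_k\|_p^2+4L\gamma_k\|W_{k-1}\|_p^2\Big)^{1/2}\\
&+\gamma_k\big(\mu_0\|W_{k-1}\|_p+\|r_k\|_p\big).
\end{align*}
\end{Lemma}
See Appendix~\ref{app:step} for the proof. To bring Algorithm~1 into the form \eqref{eq:form}, define for $s\ge1$ and $j\ge0$
\[
\zeta_s^j=\varphi_j(z_s)-P_{\theta_{s-1}}\varphi_j(z_{s-1}),\qquad I_s^j=(P_{\theta_{s-1}}-P)\varphi_j(z_{s-1}).
\]
By \eqref{eq:ab}, $\EE[\zeta_s^j\,|\,{\cal F}_{s-1}]=0$, $\|\zeta_s^j\|_p\le b_j$ and $\|I_s^j\|\le a_j\|x_{s-1}\|$. Since $\zeta_s^j+I_s^j=\varphi_j(z_s)-\varphi_{j+1}(z_{s-1})$, telescoping gives
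\begin{equation}\label{eq:expand}
\varphi(z_k)=\varphi_k(z_0)+\sum_{s=1}^k\zeta_s^{k-s}+\sum_{s=1}^kI_s^{k-s}.
\end{equation}
The Poisson method sums such an expansion over all future times, and that sum may diverge here. We sum only the shocks, and only over a window of length $n_s$. The influence terms stay in the remainder, where they are bounded by the learner's own past errors.

\begin{Lemma}\label{lem:dec}
Under Assumptions~\ref{ass:loss}--\ref{ass:memory} and \eqref{eq:step}, Algorithm~1 has the form \eqref{eq:form}, where for all $k\ge1$,
\[
\sqrt p\,\|M_k\|_p\le\sqrt{\nu\gamma_k}\,F_k,\qquad\|W_{k-1}\|_p\le\frac\nu LF_k,\qquad\|r_k\|_p\le\sum_{j=0}^{k-1}a_j\|x_{k-1-j}\|_p+\nu F_k .
\]
\end{Lemma}
The construction is in Appendix~\ref{app:dec}. The two lemmas yield an inequality with unbounded delay, which we solve by comparison in Appendix~\ref{app:comp}.

\begin{Lemma}\label{lem:comp}
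Let \eqref{eq:form} hold with $0<\nu\le\mu_0$ and $\gamma_k\le1/(2L)$. Suppose that $\psi_0\ge\|x_0\|$ and that, for every $k\ge1$:
\begin{enumerate}[label={\sf(\roman*)},leftmargin=9mm,itemsep=0pt]
\item $\psi_k\ge(1-\nu\gamma_k/3)\psi_{k-1}$;
\item $\sqrt p\,\|M_k\|_p\le\sqrt{\nu\gamma_k}\,\psi_{k-1}$ and $\|W_{k-1}\|_p\le(\nu/L)\psi_{k-1}$;
\item whenever $t>0$ and $\|x_i\|_p\le t\psi_i$ for all $i<k$, we have $\|r_k\|_p\le(t(\mu_0-3\nu/4)+\nu)\psi_{k-1}$.
\end{enumerate}
Then $\|x_k\|_p\le10\psi_k$ for all $k\ge0$.
\end{Lemma}

For an envelope as in Theorem~\ref{th:main}, conditions {\sf(i)}--{\sf(iii)} follow from \eqref{eq:env}, Lemma~\ref{lem:dec} and $A+\nu/4\le\mu_0-3\nu/4$. This proves \eqref{eq:main}.

For \eqref{eq:explicit} we may assume $\sup_iF_i<\infty$. Take $k_0$ from the auxiliary Lemma~\ref{lem:env} and set
\[
\psi_k^2=\frac{k_0\|x_0\|^2}{k+k_0}+\sup_{i\ge1}\Big(F_i^2\min\Big\{1,\frac{i-1+k_0}{k+k_0}\Big\}\Big).
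\]
Since $(k+k_0)\psi_k^2$ is non-decreasing, that lemma shows that $\psi$ is an envelope. Also $\psi_0\ge\|x_0\|$ and $\psi_{k-1}\ge F_k$. The minimum above is at most $\min\{1,i/k\}+k_0/k$, so \eqref{eq:main} implies \eqref{eq:explicit}.

\section{Sharpness on Two Instances}\label{sec:sharp}
Both instances use the scalar loss $\ell(\theta;z)=(\theta-y)^2/2$, where $y$ is the observed datum. They have $\mu=L=1$, $\epsilon=0$ and $\ps=0$.

\paragraph{Mean Estimation with Slow Agents}
In Example~\ref{ex:br}, take ${\sf Y}=[-1,2]$ and $q_l=1$. Give each class two agents, with $\Psi_\pm(y,\theta)=(1-\alpha_l)y\pm\alpha_l$ and initial data $1\pm1$. Then
\[
P^tg(z_0)=-\sum_l\lambda_l(1-1/\tau_l)^t,\qquad t\ge1.
\]
If \eqref{eq:poisson} holds, then $\sum_{t=1}^nP^tg=Pu_{\ps}-P^{n+1}u_{\ps}$ for every $n$. Hence $2\widehat L\ge\sum_l\lambda_l(\tau_l-1)$.

First let $\tau_l=l$ and $\lambda_l\propto l^{-1-s}$ for $l\ge1$, with $0<s\le1$. The last sum diverges, so \eqref{eq:poisson} fails. We have $|P^tg(z_0)|\asymp t^{-s}$. The lower bound comes from the terms $l\ge2t$, and the upper bound from $(1-1/l)^t\le\min\{1,2(l/t)^2\}$. With the step sizes of Theorem~\ref{th:iff}{\sf(b)}, the mean squared error is therefore ${\cal O}(1/k)$ if and only if $s\ge1/2$. For $s<1/2$ it is ${\cal O}(k^{-2s})$, and this exponent cannot be improved.

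Next take one class with $\tau\ge2$, and $\theta_0=1$. Here $\mathbb{C}\ge2(\tau-1)$, so \eqref{eq:old} needs order $\tau/\delta$ rounds to certify a small error $\delta$. For any deterministic steps in $(0,1]$, the iterate $\theta_k$ is a convex combination of $\theta_0$ and the samples $\xi_t+(1-1/\tau)^t$, $t\le k$, where the $\xi_t$ are independent fair signs. Thus $\EE\theta_k\ge(1-1/\tau)^k$. If $\theta_0$ has weight at least $1/2$, then $\EE\theta_k\ge1/2$, and otherwise ${\rm Var}(\theta_k)\ge1/(4k)$. It follows that
\[
\EE\theta_k^2\ge\max\{(1-1/\tau)^{2k},\,1/(4k)\}.
\]
Algorithm~1 thus needs order $1/\delta+\tau\log(1/\delta)$ rounds. Corollary~\ref{cor:br} matches this up to a logarithm in the first term.

\paragraph{Agents that React to Model Changes}
If $P^kg(z_0)\to0$, Theorem~\ref{th:iff}{\sf(a)} gives $\limsup_k\EE\|x_k\|^2\le C\gamma$ at constant step size. No weaker decay of the influence guarantees this.

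\begin{Proposition}\label{prop:sharp}
Let $a_j\downarrow0$ with $\sum_ja_j=\infty$. There is an instance that satisfies all hypotheses of Theorem~\ref{th:iff} under {\rm(II)}, except the summability of $(a_j)$, and has $P^kg(z_0)=0$ for all $k$. For every constant step size $\gamma\in(0,1/2]$, it has $\liminf_k\EE|\theta_k-\ps|^2\ge1$.
\end{Proposition}
\begin{proof}
Put $v_j=a_{j+1}/2$ for $j\ge0$, and $v_{-1}=0$. The state is $z=(\vartheta,c,y)$, where $\vartheta\in\RR$, $c=(c_j)_{j\ge0}$ is a nonnegative null sequence, and $y\in[-1,2]$. Given $\theta$ and a fresh fair sign $\xi$, the next state is
\[
\vartheta'=\theta,\qquad c_j'=c_{j+1}+v_j|\theta-\vartheta|,\qquad y'=\xi+\min\{1,c_0'\}.
\]
The unique invariant law is that of $(\theta,0,\xi)$. So $h(\theta)=\theta$, and \eqref{eq:sens} holds with $\epsilon=0$. For $n\ge1$ and $j\ge0$,
\begin{align*}
P_\theta^ng_\theta(z)&=\theta-\min\{1,\,c_n+v_{n-1}|\theta-\vartheta|\},\\
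P_\theta P^jg(z)&=-\min\{1,\,c_{j+1}+v_j|\theta-\vartheta|+v_{j-1}|\theta|\}.
\end{align*}
The first formula gives (II) with $\eta_n=v_{n-1}$. The second gives influence at most $v_j+v_{j-1}\le a_j$. Since $(\vartheta',c')$ is not random, we may take $b_0=1$ and $b_j=0$ for $j\ge1$.

Start from $\theta_0=0$ and $z_0=0$, so that $P^kg(z_0)=0$. The $k$th sample is $\xi_k+f_k$, where
\[
\textstyle f_k=\min\big\{1,\ \sum_{j=0}^{k-2}v_j|\theta_{k-1-j}-\theta_{k-2-j}|\big\}
\]
is ${\cal F}_{k-1}$-measurable. Let $J_k$ indicate that $\xi_k$ equals the sign of $f_k-\theta_{k-1}$, with ${\rm sign}(0)=1$. The $J_k$ are independent Bernoulli$(1/2)$ variables, and $|\theta_k-\theta_{k-1}|\ge\gamma J_k$.

With $V_k=\sum_{j\le k-2}v_j\to\infty$, the sum $\sum_{j\le k-2}v_jJ_{k-1-j}$ has mean $V_k/2$ and variance at most $v_0V_k/4$. It tends to infinity in probability, so $\EE f_k\to1$. Finally, $\EE\theta_k=(1-\gamma)\EE\theta_{k-1}+\gamma\EE f_k$ implies $\EE\theta_k\to1$.
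\end{proof}

\paragraph{Conclusions \& Limitations}
The rate of state-dependent SA can be bounded through the total influence of a deployment, without a mixing rate. With summable influence and shocks, the only obstacle to the ${\cal O}(1/k)$ rate is the accumulated bias of the initial state.

Some limitations remain. When \eqref{eq:poisson} holds, our constant is not always smaller than $\mathbb{C}$, since it is quadratic in $\widehat L$. The index $k_0$ in \eqref{eq:explicit} can be large when the influence has a heavy tail. Proposition~\ref{prop:sharp} concerns constant steps, and steps of order $1/k$ may tolerate some non-summable influences. Lastly, as in \citet{liwai}, every sample loss is strongly convex.

\appendix

\section{Supplementary Information for Section~\ref{sec:model}}\label{app:br}
We verify the hypotheses of Theorem~\ref{th:iff} for Example~\ref{ex:br}. Put
\[
\rho_l=1-1/\tau_l,\qquad\omega_j=\sum_l\lambda_l\rho_l^j/\tau_l .
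\]
The sequence $(\omega_j)_{j\ge0}$ is non-increasing and sums to one. Regard $g$ as a function of the datum. Let $H_i$ be the kernel on ${\sf Y}$ that applies $\Psi_i(\cdot,\ps)$ with probability $q_l$ and otherwise does nothing. By \eqref{eq:response}, $H_i^jg$ is $L\rho_l^j$-Lipschitz. Define
\[
\bar g_j(z)=\sum_l\frac{\lambda_l}{m_l}\sum_{i\in\text{class }l}H_i^jg(y_i).
\]
Then $P^jg=\bar g_j$ for $j\ge1$, and $P_\theta g=P_\theta\bar g_0$. Hence, for all $j\ge0$,
\[
(P_\theta-P)P^jg(z)=\sum_l\frac{\lambda_lq_l}{m_l}\sum_{i\in\text{class }l}\big[H_i^jg(\Psi_i(y_i,\theta))-H_i^jg(\Psi_i(y_i,\ps))\big].
\]
This has norm at most $L\epsilon\omega_j\|\theta-\ps\|$. So $a_j=L\epsilon\omega_j$ is valid, and $\sum_ja_j=L\epsilon<\mu$ gives (I).

In one round, $q_lm_l$ agents of class $l$ move, each by at most $\alpha_lD$. Thus $\|\bar g_j(z')-\bar g_j(z)\|\le LD\omega_j$. Any two values of $g$ differ by at most $LD$. For every $p$, we may therefore take $b_0=2LD$ and $b_j=2LD\omega_j$ for $j\ge1$.

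\section{Missing Proofs in Section~\ref{sec:result}}\label{app:cons}
\subsection{Proof of Corollary~\ref{cor:lw}}
Since $\pi_{\ps}g=0$, we have $h(\theta)=\pi_{\ps}(g_\theta-g)+(h(\theta)-\pi_{\ps}g_\theta)$. By \eqref{eq:sector}, the convexity of balls and \eqref{eq:sens},
\begin{equation}\label{eq:hsector}
h(\theta)\in{\cal S}_{L\epsilon}(\theta-\ps).
\end{equation}
Assumptions~\ref{ass:split} and \ref{ass:memory} thus hold with $\varphi=0$, $G_\theta=h(\theta)$, $\eta=L\epsilon$ and $a_j=b_j=0$. In this case $F_k=2U\sqrt{p\gamma_k/\tmu}+L(U+2KR)\gamma_k/\tmu$. By \eqref{eq:step},
\[
F_k\ge F_{k+1}\ge(\gamma_{k+1}/\gamma_k)F_k\ge(1-\tmu\gamma_k/4)F_k .
\]
So $\psi_k=\|x_0\|\prod_{i\le k}(1-\tmu\gamma_i/3)+F_{k+1}$ is an envelope, and \eqref{eq:main} gives the claim. \qed

\subsection{Proof of Theorem~\ref{th:iff}}
We first verify Assumptions~\ref{ass:split} and \ref{ass:memory}. Under (I), take $\varphi=g$, $u_\theta=0$, $\eta=0$, and set $N=0$. Under (II), choose $N\ge1$ with $\eta_N+\sum_{j\ge N}a_j\le\tmu/2$, and take
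\[
\varphi=P^Ng,\qquad u_\theta=\sum_{n=0}^{N-1}P_\theta^ng_\theta,\qquad\text{so that}\qquad G_\theta=P_\theta^Ng_\theta-P^Ng.
\]
On $\Theta$, we have $\|u_\theta\|\le2NLR$, and $P_\theta u_\theta$ is Lipschitz in $\theta$ uniformly in $z$. By \eqref{eq:settle} and \eqref{eq:hsector}, Assumption~\ref{ass:split} holds with $\eta=L\epsilon+\eta_N$.

In both cases, Assumption~\ref{ass:memory} holds with the sequences $(a_{N+j})$ and $(b_{N+j})$, and $\nu\le\mu-\eta-\sum_{j\ge N}a_j$. Let $B=\sum_jb_j$. Monotonicity gives $b_{N+j}\le B/(j+1)$, so $T_k^2\le2B^2/n_k=2B^2L^2\gamma_k/\nu$. Since $B_k\le B$ and $\gamma_k\le1/(2L)$,
\begin{equation}\label{eq:Fsimple}
F_k\le C_1\sqrt{\gamma_k}+\beta_k/\nu,
\end{equation}
where $C_1$ does not depend on $k$ or the step sizes.

\emph{Part {\sf(a)}.} Use the first choice in \eqref{eq:beta}, namely $\beta_i=\|P^{N+i}g(z_0)\|$. We may assume that this sequence is bounded, as otherwise the claimed bound is infinite. Insert \eqref{eq:Fsimple} in \eqref{eq:explicit}. The claim follows from $\min\{1,i/k\}\gamma_i\le\gamma_k$ and $\min\{1,i/k\}\le\min\{1,(N+i)/k\}$.

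\emph{Part {\sf(b)}, sufficiency.} The steps satisfy \eqref{eq:step}. The partial sums of $P^t\varphi(z_0)$ and $P^tg(z_0)$ coincide under (I), and differ by at most $2N\sigma$ under (II). The second choice in \eqref{eq:beta} therefore gives $\beta_k={\cal O}(k^{-\kappa})$, and so $F_k={\cal O}(k^{-\kappa})$. As $2\kappa\le1$, we have $\min\{1,i/k\}\,i^{-2\kappa}\le k^{-2\kappa}$. Now apply \eqref{eq:explicit}.

\emph{Part {\sf(b)}, necessity.} Take expectations in \eqref{eq:expand}, written for the function $g$. This gives
\[
\|P^tg(z_0)-\EE g(z_t)\|\le\sum_{j<t}a_j\,\EE\|x_{t-1-j}\|.
\]
By \eqref{eq:sa}, $\|g(z_t)-(x_{t-1}-x_t)/\gamma_t\|\le L\|x_{t-1}\|$. Summation by parts yields
\[
\sum_{t=1}^k\frac{x_{t-1}-x_t}{\gamma_t}=\frac{x_0}{\gamma_1}-\frac{x_k}{\gamma_k}+\frac1{c_0}\sum_{t=1}^{k-1}x_t .
\]
Combining these three facts,
\[
\Big\|\sum_{t=1}^kP^tg(z_0)\Big\|\le\frac{\|x_0\|}{\gamma_1}+\frac{\EE\|x_k\|}{\gamma_k}+\Big(\frac1{c_0}+L+\sum_ja_j\Big)\sum_{t=0}^{k-1}\EE\|x_t\|.
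\]
If $\|x_k\|_p={\cal O}(k^{-\kappa})$, the right side is ${\cal O}(k^{1-\kappa})$. \qed

\subsection{Proof of Corollary~\ref{cor:br}}
Let $y_i^k$ be the datum of agent $i$ after round $k$, let $y_i^*=y_i(\ps)$, and let $i_k$ be the sampled agent. Then \eqref{eq:form} holds with $\eta=0$, $W_k=0$ and
\[
G_k=(g_{\theta_{k-1}}-g)(z_k),\qquad M_k=\gamma g(y_{i_k}^*),\qquad r_k=g(y_{i_k}^k)-g(y_{i_k}^*).
\]
Indeed, $i_k$ is a fresh uniform draw, so $M_k$ is conditionally centered and $\|M_k\|_2=\gamma\sigma_*$.

If agent $i$ revises in round $k$, then \eqref{eq:response} and convexity give
\[
\|y_i^k-y_i^*\|^2\le(1-\alpha)\|y_i^{k-1}-y_i^*\|^2+\alpha\epsilon^2\|x_{k-1}\|^2 .
\]
This happens with probability $q$, independently of ${\cal F}_{k-1}$. With $\rho=1-1/\tau$, we obtain $\EE\|y_i^k-y_i^*\|^2\le\rho\,\EE\|y_i^{k-1}-y_i^*\|^2+(\epsilon^2/\tau)\|x_{k-1}\|_2^2$. Iterating and averaging over $i$,
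\begin{equation}\label{eq:rbr}
\|r_k\|_2\le LD\rho^{k/2}+L\epsilon\Big(\sum_{j<k}\frac{\rho^j}\tau\|x_{k-1-j}\|_2^2\Big)^{1/2}.
\end{equation}

We apply Lemma~\ref{lem:comp} with $p=2$, $\nu=\tmu$ and
\[
\psi_k=(\|x_0\|+LD/\tmu)(1-\chi)^k+\sigma_*\sqrt{2\gamma/\tmu}.
\]
Conditions {\sf(i)} and {\sf(ii)} are immediate. For {\sf(iii)}, the bound $\sqrt\rho\le1-\chi$ shows that the first term in \eqref{eq:rbr} is at most $\tmu\psi_{k-1}$. Moreover $\psi_{k-1-j}^2\le(1-2\chi)^{-j}\psi_{k-1}^2$, and since $2\tau\chi\le\tmu/(5\mu)\le1/5$,
\[
\sum_{j\ge0}\frac{\rho^j}{\tau}(1-2\chi)^{-j}=\frac{1-2\chi}{1-2\tau\chi}\le1+\frac{\tmu}{4\mu}.
\]
If $\|x_i\|_2\le t\psi_i$ for $i<k$, the second term is therefore at most $t(L\epsilon+\tmu/4)\psi_{k-1}=t(\mu-3\tmu/4)\psi_{k-1}$. Hence $\|x_k\|_2\le10\psi_k$, and squaring gives the claim. \qed

\section{Missing Proofs in Section~\ref{sec:pf}}
\subsection{Proof of Lemma~\ref{lem:step}}\label{app:step}
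Write $\gamma=\gamma_k$, $c=1-\mu_0\gamma$ and $G'=G_k-\mu_0x_{k-1}$. The inclusion $G_k\in{\cal S}_\eta(x_{k-1})$ is equivalent to $\|G'\|^2\le(L-\mu+2\eta)\langle x_{k-1},G'\rangle$. With $\Lambda=2L-\mu_0\ge L-\mu+2\eta$, it follows that
\[
\|G'\|^2\le\Lambda\langle x_{k-1},G'\rangle .
\]
The step size bound gives $\gamma\Lambda\le c$. Put $w=cW_{k-1}+M_k$ and $Y=c\tilde x_{k-1}-M_k=cx_{k-1}-w$. By \eqref{eq:form},
\begin{equation}\label{eq:Y}
\tilde x_k=Y-\gamma G'-\gamma(\mu_0W_{k-1}+r_k).
\end{equation}
Pointwise,
\begin{align*}
\|Y-\gamma G'\|^2&=\|Y\|^2-2\gamma c\langle x_{k-1},G'\rangle+\gamma^2\|G'\|^2+2\gamma\langle w,G'\rangle\\
&\le\|Y\|^2-\frac{\gamma c}\Lambda\|G'\|^2+2\gamma\|w\|\|G'\|\\
&\le\|Y\|^2+\frac{\gamma\Lambda}c\|w\|^2\ \le\ \|Y\|^2+4L\gamma\|W_{k-1}\|^2+2\|M_k\|^2 .
\end{align*}
Take $L^{p/2}$ norms, and use $\|Y\|_p^2\le c^2\|\tilde x_{k-1}\|_p^2+(p-1)\|M_k\|_p^2$ from Lemma~\ref{lem:smooth}. Minkowski's inequality in \eqref{eq:Y} finishes the proof. \qed

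\subsection{Proof of Lemma~\ref{lem:dec}}\label{app:dec}
By \eqref{eq:step}, we have $0\le n_{k+1}-n_k\le1$ and $0\le1-\gamma_{k+1}/\gamma_k\le\nu\gamma_k/4$.

\emph{The shocks.} Define
\[
M_k'=\sum_{0\le j\le n_k}\gamma_{k+j}\zeta_k^j,\qquad W_k'=\sum_{s=1}^k\ \sum_{k-s<j\le n_s}\gamma_{s+j}\zeta_s^j,\qquad r_k'=\sum_{1\le s\le k:\ k-s>n_s}\zeta_s^{k-s}.
\]
Passing from $W_{k-1}'$ to $W_k'$ adds the terms with $s=k$ and $1\le j\le n_k$. It removes those with $s<k$ and $j=k-s\le n_s$. Hence
\begin{equation}\label{eq:shock}
\gamma_k\sum_{s=1}^k\zeta_s^{k-s}=M_k'-(W_k'-W_{k-1}')+\gamma_kr_k' .
\end{equation}
The variable $M_k'$ is conditionally centered, and $\|M_k'\|_p\le\gamma_kB_k$.

The sum over $s$ in $W_{k-1}'$ is a sum of martingale differences. Only indices with $1\le k-s\le n_s\le n_k$ contribute, so there are at most $n_k$ terms. Each has $L^p$ norm at most $\gamma_kB_k$, because $s+j\ge k$. The sum $r_k'$ also consists of martingale differences. Its lags $j=k-s$ are distinct and satisfy $j>n_s\ge n_k-j$, so $j>n_k/2$. Repeated use of Lemma~\ref{lem:smooth} gives
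\begin{equation}\label{eq:Wr}
\|W_{k-1}'\|_p\le\sqrt{pn_k}\,\gamma_kB_k=\frac\nu LB_k\sqrt{\frac{p\gamma_k}\nu},\qquad\|r_k'\|_p\le\sqrt p\,T_k .
\end{equation}

\emph{The solved part.} Let $Q_k=P_{\theta_k}u_{\theta_k}(z_k)$. As in \citet{bmp}, write
\begin{equation}\label{eq:solved}
(u_{\theta_{k-1}}-P_{\theta_{k-1}}u_{\theta_{k-1}})(z_k)=M_k''+Q_{k-1}-Q_k+e_k,
\end{equation}
where $M_k''=u_{\theta_{k-1}}(z_k)-Q_{k-1}$ and $e_k=Q_k-P_{\theta_{k-1}}u_{\theta_{k-1}}(z_k)$. The variable $M_k''$ is conditionally centered, $\|M_k''\|\le2U$ and $\|Q_k\|\le U$. If $\sigma<\infty$, then $\|\theta_k-\theta_{k-1}\|\le\gamma_k(\sigma+LR)\le2LR\gamma_k$, so $\|e_k\|\le2KLR\gamma_k$. If $\sigma=\infty$, all these terms vanish.

\emph{Combining the terms.} Set $S_k=0$ for the first choice in \eqref{eq:beta}, and $S_k=\sum_{t=1}^k\varphi_t(z_0)$ for the second. Define
\begin{gather*}
G_k=G_{\theta_{k-1}}(z_k),\qquad M_k=M_k'+\gamma_kM_k'',\qquad W_k=W_k'+\gamma_{k+1}(Q_k-S_k),\\
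r_k=\sum_{s=1}^kI_s^{k-s}+r_k'+e_k+\big(\varphi_k(z_0)-S_k+S_{k-1}\big)-\Big(1-\frac{\gamma_{k+1}}{\gamma_k}\Big)(Q_k-S_k).
\end{gather*}
Substituting \eqref{eq:expand}, \eqref{eq:shock} and \eqref{eq:solved} in \eqref{eq:sa} gives \eqref{eq:form}.

The bound on $M_k$ follows from $\|M_k\|_p\le\gamma_k(B_k+2U)$. The bound on $W_{k-1}$ follows from \eqref{eq:Wr} and $\gamma_k\|Q_{k-1}-S_{k-1}\|\le\gamma_kU+\beta_k/L$. In $r_k$, the terms involving $\varphi_k(z_0)$ and $S$ have total norm $\beta_k$ for the first choice, and at most $\nu\gamma_k\|S_k\|/4\le\beta_k$ for the second. Therefore
\[
\|r_k\|_p\le\sum_{j<k}a_j\|x_{k-1-j}\|_p+\sqrt p\,T_k+2KLR\gamma_k+\frac{\nu U\gamma_k}4+\beta_k .
\]
Since $\nu\le L$, the last four terms sum to at most $\nu F_k$. \qed

\subsection{Proof of Lemma~\ref{lem:comp}}\label{app:comp}
We show by induction that $\|\tilde x_k\|_p\le9\psi_k$. By {\sf(ii)}, this implies $\|x_k\|_p\le(9+\nu/L)\psi_k\le10\psi_k$. The base case holds since $\|\tilde x_0\|_p\le2\psi_0$.

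Assume the claim for all indices below $k$. Write $\gamma=\gamma_k$ and $c=1-\mu_0\gamma\ge1/2$. Condition {\sf(iii)} with $t=9+\nu/L$, condition {\sf(ii)} and $\mu_0\le L$ give
\[
\mu_0\|W_{k-1}\|_p+\|r_k\|_p\le\Big(9\mu_0-\frac{27}4\nu+3\nu\Big)\psi_{k-1}.
\]
Since $p+1\le3p/2$ and $\nu\le L$, the square root in Lemma~\ref{lem:step} is at most
\[
\Big(81c^2+\frac{11}2\nu\gamma\Big)^{1/2}\psi_{k-1}\le\Big(9c+\frac{11}{18}\nu\gamma\Big)\psi_{k-1}.
\]
Adding the two contributions and using {\sf(i)},
\[
\|\tilde x_k\|_p\le\Big(9-\Big(\frac{15}4-\frac{11}{18}\Big)\nu\gamma\Big)\psi_{k-1}\le9\Big(1-\frac{\nu\gamma}3\Big)\psi_{k-1}\le9\psi_k .
\]
This completes the induction. \qed

\subsection{Auxiliary Lemmas}
The first lemma is the known smoothness inequality for $L^p$; see \citet{ricard} for a general version. We include the short proof.
\begin{Lemma}\label{lem:smooth}
If $X,Y\in L^p$ are random vectors with $\EE[Y\,|\,X]=0$, then $\|X+Y\|_p^2\le\|X\|_p^2+(p-1)\|Y\|_p^2$.
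\end{Lemma}
\begin{proof}
We may assume $\|X\|_p>0$. By Jensen's inequality, $\Phi(t)=\EE\|X+tY\|^p$ satisfies $\Phi(t)\ge\Phi(0)>0$, so $\Phi'(0)=0$. H\"older's inequality gives $\Phi''\le p(p-1)\Phi^{1-2/p}\|Y\|_p^2$. Hence $(\Phi^{2/p})''\le(2/p)\Phi^{2/p-1}\Phi''\le2(p-1)\|Y\|_p^2$. Integrate twice over $[0,1]$.
\end{proof}

\begin{Lemma}\label{lem:env}
Let $(a_j)$ be non-increasing with sum $A<\infty$, and let \eqref{eq:step} hold. There is an integer $k_0\ge1$, depending only on $(a_j)$, $\nu$ and $\gamma_1$, such that every nonnegative $\psi$ with $(k+k_0)\psi_k^2$ non-decreasing is an envelope.
\end{Lemma}
\begin{proof}
Consider $\Sigma_n=\sum_{j<n}a_j\sqrt{n/(n-j)}$. The part with $j\le n/2$ tends to $A$ by dominated convergence. The rest is at most $2n\,a_{\lfloor n/2\rfloor}$, which tends to zero because $(a_j)$ is monotone and summable. Choose $k_0\ge3/(\nu\gamma_1)$ such that $\Sigma_n\le A+\nu/4$ for all $n\ge k_0$.

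With $n=k+k_0$, we have $\psi_{k-j}\le\sqrt{n/(n-j)}\,\psi_k$ for $j\le k$. This gives the second inequality in \eqref{eq:env}. For the first, note that $1/\gamma_k\le1/\gamma_1+\nu k/4\le\nu n/3$. Hence $\psi_k\ge(1-1/n)\psi_{k-1}\ge(1-\nu\gamma_k/3)\psi_{k-1}$.
\end{proof}

\end{document}
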